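# Performance bound for Approximate Optimistic Policy Iteration with signed weights

Claude

*Autonomous unpublished manuscript*

Scherrer and Thiery (2010) prove that Approximate Optimistic Policy Iteration has asymptotic loss at most $\frac{2\gamma}{(1-\gamma)^2}\epsilon$ when its weights $\lambda_n$ are nonnegative and sum to 1 (see also Thiery and Scherrer, 2010). We ask whether the sign condition is needed. Negative weights arise when the evaluation step is extrapolated, or when $\lambda$ Policy Iteration (Bertsekas and Ioffe, 1996) is run with $\lambda\notin[0,1]$. For finite Markov decision processes (MDPs) we obtain the following answer.

- A bound with a larger constant survives small negative weights (Theorem 1).
- Among weights that sum to 1, only the nonnegative ones satisfy the original bound. Any negative weight makes the *error-free* algorithm cycle on some MDP once $\gamma$ is close enough to 1 (Theorem 2).
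- For $\lambda$ Policy Iteration we find the best constant for every real $\lambda$ with $|\lambda|<1/\gamma$. It is finite exactly when $-\frac{1-\gamma}{2\gamma}<\lambda<\frac{1}{\gamma(2-\gamma)}$ (Theorem 3).

The closest work on signed weights is that of Daley, Machado and White (2024). They study the evaluation of a fixed policy, for which they give a sufficient condition for contraction and a divergent example. Gargiani et al. (2024) allow general linear solvers inside Policy Iteration, controlled by a stopping rule rather than by fixed weights. The constant $\frac{2\gamma}{(1-\gamma)^2}$ is known to be tight for Policy Iteration (Bertsekas and Tsitsiklis, 1996, Example 6.4), Value Iteration (Scherrer and Lesner, 2012) and Modified Policy Iteration (Lesner and Scherrer, 2013), on chains with unboundedly many states. The proof of Theorem 2 attains it for all weights with two states.

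**The algorithm.** Let $0<\gamma<1$, and let $B_\pi Q=r+\gamma P_\pi Q$ be the Bellman operator of a policy $\pi$. Let $(\lambda_n)_{n\ge1}$ be real weights with $\sum_n|\lambda_n|\gamma^n<\infty$. Put $h_0=1$ and $h_n=1-\lambda_1-\dots-\lambda_n$. Starting from any $Q_0$, iterate

$$\begin{aligned}\pi_{k+1}&\leftarrow\text{greedy}(Q_k),\\ Q_{k+1}&\leftarrow Q_k+\sum_{n\ge0}h_n(\gamma P_{\pi_{k+1}})^n(B_{\pi_{k+1}}Q_k-Q_k)+\epsilon_{k+1}.\end{aligned}\tag{1}$$

If $\sum_n\lambda_n=1$, summation by parts turns the update into $\sum_{n\ge1}\lambda_n(B_{\pi_{k+1}})^nQ_k+\epsilon_{k+1}$. The choice $h_n=\lambda^n$ is $\lambda$ Policy Iteration.

Let $C\in[0,\infty]$ be the smallest constant such that

$$\limsup_{k\to\infty}\|Q^*-Q^{\pi_k}\|_\infty\le C\epsilon$$

for all finite MDPs, all $Q_0$, all $\epsilon>0$ and all errors with $\|\epsilon_k\|_\infty\le\epsilon$. It depends only on $\gamma$ and the weights. As in Lesner and Scherrer (2013), the greedy step may break ties arbitrarily.

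**Theorem 1 (Performance bound for signed weights)**

*For a real sequence $(x_n)$, let $x_n^-=\max(-x_n,0)$ and $[x]=(1-\gamma)\sum_{j\ge1}\gamma^j\max_{1\le n\le j}x_n^-$. Define*

$$\rho_1=\gamma+[h]+\frac{[\lambda]}{1-\gamma},\qquad \rho_2=\gamma+(1+\gamma)\sum_{n\ge1}|h_n|\gamma^n .$$

*If $\rho=\min(\rho_1,\rho_2)<1$, then*

$$C\le\frac{2\gamma}{(1-\gamma)(1-\rho)}.$$

In particular, suppose that $h_n\ge0$ and $\lambda_n\ge-\eta$ for all $n$, with $0\le\eta<(1-\gamma)^2/\gamma$. Then $[h]=0$ and $[\lambda]\le\gamma\eta$, so

$$C\le\frac{2\gamma}{(1-\gamma)^2-\gamma\eta}.\tag{2}$$

Taking $\eta=0$ recovers the bound of Scherrer and Thiery.

## Proof

**Notations and outline.** We lower $Q_k$ by a constant until its Bellman error is nonpositive. This shift is classical (MacQueen, 1966; Bertsekas and Ioffe, 1996). With signed weights it must be renewed at every iteration, and we bound what each renewal costs. We write:

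- $b_k=Q_k-B_{\pi_{k+1}}Q_k$ for the Bellman error,
- $g_k=\max b_k-b_k\ge0$,
- $\tilde Q_k=Q_k-\frac{\max b_k}{1-\gamma}$ for the lowered iterate,
- $D_k=\max(Q^*-\tilde Q_k)=\max(Q^*-Q_k)+\frac{\max b_k}{1-\gamma}$.

Fix $k$, and let $\pi=\pi_{k+1}$ and $P=P_\pi$. We have $B_\pi\tilde Q_k-\tilde Q_k=g_k$, and therefore

$$Q^\pi-\tilde Q_k=\sum_{n\ge0}(\gamma P)^ng_k.\tag{3}$$

Thus $Q^\pi\ge B_\pi\tilde Q_k$. The policy $\pi$ is also greedy for $\tilde Q_k$, so

$$0\le Q^*-Q^\pi\le Q^*-B_\pi\tilde Q_k\le B_{\pi^*}Q^*-B_{\pi^*}\tilde Q_k\le\gamma D_k.\tag{4}$$

It remains to bound $D_k$.

**An upper bound on the effect of negative coefficients:** By Equation 3,

$$\sum_{n\ge j}(\gamma P)^ng_k=(\gamma P)^j(Q^\pi-\tilde Q_k)\le\gamma^jD_k.$$

Let $x$ be either $h$ or $\lambda$, and put $M_0=0$ and $M_j=\max_{1\le n\le j}x_n^-$. Since $g_k\ge0$ and $(M_j)$ is nondecreasing,

$$\begin{aligned}-\sum_{n\ge1}x_n(\gamma P)^ng_k&\le\sum_{j\ge1}(M_j-M_{j-1})\sum_{n\ge j}(\gamma P)^ng_k\\&\le\sum_{j\ge1}(M_j-M_{j-1})\gamma^jD_k=[x]\,D_k.\end{aligned}\tag{5}$$

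**An upper bound on $D_k$ in terms of $\rho_1$:** Let $W=\tilde Q_k+\sum_{n\ge0}h_n(\gamma P)^ng_k$. By Equation 1, $Q_{k+1}=W+a+\epsilon_{k+1}$ for some constant $a$. Equations 4 and 5 give

$$Q^*-W=Q^*-B_\pi\tilde Q_k-\sum_{n\ge1}h_n(\gamma P)^ng_k\le(\gamma+[h])D_k.$$

Equations 3 and 5, with $\lambda_n=h_{n-1}-h_n$, give

$$W-B_\pi W=(I-\gamma P)(W-Q^\pi)=-\sum_{n\ge1}\lambda_n(\gamma P)^ng_k\le[\lambda]D_k.$$

Greediness of $\pi_{k+2}$ implies $b_{k+1}\le Q_{k+1}-B_\pi Q_{k+1}$. Hence

$$\begin{aligned}\max(Q^*-Q_{k+1})&\le(\gamma+[h])D_k-a+\epsilon,\\ \max b_{k+1}&\le[\lambda]D_k+(1-\gamma)a+(1+\gamma)\epsilon.\end{aligned}$$

The constant $a$ cancels in $D_{k+1}$, which leaves

$$D_{k+1}\le\rho_1D_k+\frac{2\epsilon}{1-\gamma}.\tag{6}$$

**An upper bound on $D_k$ in terms of $\rho_2$:** Let $E_k=\|Q^*-Q_k\|_\infty$. The optimality operator is a $\gamma$-contraction, so $\|Q^*-B_\pi Q_k\|_\infty\le\gamma E_k$ and $\|b_k\|_\infty\le(1+\gamma)E_k$. Since $Q_{k+1}=B_\pi Q_k-\sum_{n\ge1}h_n(\gamma P)^nb_k+\epsilon_{k+1}$, we get

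$$E_{k+1}\le\rho_2E_k+\epsilon,\qquad D_k\le\frac{2E_k}{1-\gamma}.\tag{7}$$

**Conclusion of the proof.** Equation 6 or Equation 7 yields $\limsup_kD_k\le\frac{2\epsilon}{(1-\gamma)(1-\rho)}$. The result follows from Equation 4. ∎

**Theorem 2 (Necessity of nonnegative weights)**

*(a) Suppose that $\lambda_m<0$ and*

$$\gamma^{m+1}|\lambda_m|>(1-\gamma)\max_{0\le n\le m}h_n.\tag{8}$$

*There are a deterministic MDP with $2m+2$ states and two actions, and an initialization, for which the error-free algorithm alternates forever between two non-optimal policies. No ties occur. In particular, $C=\infty$.*

*(b) For every $\gamma$ and all weights, $C\ge\frac{2\gamma}{(1-\gamma)^2}$. Equality holds if and only if $1\ge h_1\ge h_2\ge\dots\ge0$. For weights that sum to 1, this means that $\lambda_n\ge0$ for all $n$.*

Every negative weight satisfies Equation 8 when $\gamma$ is close to 1. So, for weights that sum to 1, the error-free algorithm eventually returns only optimal policies, for all finite MDPs, initializations and discount factors, if and only if the weights are nonnegative. The condition in (b) is the weak recency heuristic of Daley, Machado and White (2024).

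Cycling can occur even when policy evaluation always converges. Take

$$(\lambda_1,\dots,\lambda_5)=\tfrac1{16}(-1,4,10,4,-1),$$

and all other weights zero. The polynomial $\Lambda(z)=\sum_n\lambda_nz^n$ satisfies $|\Lambda(e^{it})|=1-\frac14(1-\cos t)^2\le1$. By the Schwarz lemma, $\Lambda(\gamma P_\pi)$ has spectral radius at most $\gamma$, so the evaluation of any fixed policy converges for every $\gamma$. Yet the algorithm cycles on four states for every $\gamma\ge0.95$.

## Proof

**Notations and outline.** Both parts use one family of MDPs, made of two symmetric halves that exchange roles at each iteration. We put $\mu=\sum_{n\ge0}h_n\gamma^n$.

Our examples are written for state values. Let $T_\pi$ be the Bellman operator on state values, and let $P_\pi$ now denote the transition matrix on states. With $\pi=\pi_{k+1}$ greedy for $V_k$ and $b_k=V_k-T_\pi V_k$, consider

$$V_{k+1}=V_k-\sum_{n\ge0}h_n(\gamma P_\pi)^nb_k+e_{k+1}=T_\pi V_k-\sum_{n\ge1}h_n(\gamma P_\pi)^nb_k+e_{k+1},\tag{9}$$

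where $\|e_k\|_\infty\le e$. The functions $Q_k(s,a)=r(s,a)+\gamma\,\mathbb E[V_k(s')\mid s,a]$ then satisfy Equation 1, with the same policies and with errors at most $\gamma e$.

If some action leads surely to a state $s$, then $\|Q^*-Q^\pi\|_\infty\ge\gamma(V^*-V^\pi)(s)$. We can always provide such an action by adding a predecessor of $s$, which does not affect the other states. Consequently, if the loss $(V^*-V^{\pi_k})(s)$ is at least $L>0$ infinitely often, then $C\ge L/e$. For $e=0$ this means $C=\infty$.

**A family of MDPs:** Fix $m$, and let $H=\max_{0\le n\le m}h_n\ge1$. Given $e\ge0$, $J\ge0$ and $G$, put

$$c=G-Jh_m\gamma^m-2e.\tag{10}$$

The states are $y_0,\dots,y_m$ and their mirror images $\bar y_0,\dots,\bar y_m$. In $y_i$ there are two actions:

- *down* leads to $y_{\max(i-1,0)}$, with reward $J-c$ if $i=1$ and $-c$ otherwise;
- *cross* leads to $\bar y_m$, with reward 0.

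The actions in $\bar y_i$ are the mirror images of these. Crossing forever earns 0, so $V^*\ge0$. Let $\pi$ be the policy that goes down in every $y_i$ and crosses in every $\bar y_i$. For a real number $\phi$, and with $h_n=0$ for $n<0$, define

$$V(y_i)=\phi,\qquad V(\bar y_i)=\phi-G+Jh_{i-1}\gamma^{i-1}.$$

**The greedy step:** In $y_i$, the advantage of *down* over *cross* with respect to $V$ is at least

$$-c+\gamma G-Jh_{m-1}\gamma^m=2e-(1-\gamma)G-J\lambda_m\gamma^m.\tag{11}$$

In $\bar y_i$, the advantage of *cross* over *down* is $c+\gamma G-J$ if $i=1$, and $c+\gamma G-Jh_{i-2}\gamma^{i-1}$ otherwise. By Equation 10, it is at least

$$(1+\gamma)G-2e-2JH.\tag{12}$$

So $\pi$ is greedy when the quantities 11 and 12 are nonnegative, and it is the only greedy policy when they are positive.

**The evaluation step:** Let $\delta=c+(1-\gamma)\phi$. The Bellman error of $V$ under $\pi$ is $\delta-J$ in $y_1$ and $\delta$ in every other $y_i$. The policy reaches $y_1$ after $i-1$ steps from $y_i$ (never from $y_0$), and after $m$ steps from any $\bar y_i$. Before the error is added, Equation 9 therefore gives

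$$\begin{aligned}&\phi-\mu\delta+Jh_{i-1}\gamma^{i-1}&&\text{in }y_i,\\ &\gamma\phi-(\mu-1)\delta+Jh_m\gamma^m=\phi-\mu\delta+G-2e&&\text{in }\bar y_i.\end{aligned}$$

Add the error $-e$ in the states $y_i$ and $+e$ in the states $\bar y_i$. The result is the mirror image of $V$, with $\phi$ replaced by

$$\phi'=\phi-\mu\delta+G-e.\tag{13}$$

The quantities 11 and 12 do not involve $\phi$. When they are nonnegative, the algorithm started at $V$ can thus alternate forever between $\pi$ and its mirror image.

**A cycle without errors:** Take $e=0$, $G=1$ and $J=\gamma/H$. The quantity 11 is positive by Equation 8, and the quantity 12 equals $1-\gamma$. The alternation is therefore forced.

If one of the two policies were optimal, both would be, by symmetry. Every action would then be optimal. Crossing forever would give $V^*=0$, and all rewards would have to vanish. This is impossible because $J>0$, which proves (a).

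**A lower bound on $C$:** Take $e=1$ and

$$G=G_J=\frac{2-J\lambda_m\gamma^m}{1-\gamma}.$$

The quantity 11 is zero, and the quantity 12 is positive for all small $J\ge0$. Equation 10 becomes

$$c_J=\frac{2\gamma+J\gamma^m(\gamma h_m-h_{m-1})}{1-\gamma}.$$

Since $V^\pi(y_0)=-c_J/(1-\gamma)$, we have

$$C\ge\frac{c_J}{1-\gamma}.\tag{14}$$

For $J=0$ this is $C\ge\frac{2\gamma}{(1-\gamma)^2}$. In that case we may take $m=0$, and the bound is attained at every iteration on two states.

**Strict inequality when some $h_n$ is negative:** Since $\gamma^nh_n\to0$, there is an $m\ge1$ with $\gamma^mh_m>\gamma^{m-1}h_{m-1}$. For this $m$ and small $J>0$ we have $c_J>c_0$, and Equation 14 gives the strict inequality.

**Strict inequality when all $h_n\ge0$ and $\lambda_m<0$:** Here $\mu\ge1$. Choose $\phi=\phi_J$ so that $\delta$ equals $\delta_J=(G_J-1)/\mu$. By Equation 13 the values have period 2. For small $J>0$ we have $\delta_J>\delta_0$.

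Run the MDPs with parameters $0$ and $J$ side by side, and add a state $x$ with two actions. The first leads to $\bar y_m$ in the first MDP with reward 0, so that $V^*(x)\ge0$. The second leads to $y_0$ in the second MDP with reward $\gamma(\phi_0-G_0-\phi_J)$. At even times the two actions tie, and we select the second. Using $\gamma G_0=c_0$, the value of the resulting policy in $x$ is

$$\gamma(\phi_0-G_0-\phi_J)-\frac{\gamma c_J}{1-\gamma}=-\frac{c_0+\gamma(\delta_J-\delta_0)}{1-\gamma}<-\frac{2\gamma}{(1-\gamma)^2}.$$

**Conclusion of the proof.** The only remaining case is $1\ge h_1\ge h_2\ge\dots\ge0$. There $\rho_1=\gamma$, and Theorem 1 gives equality. ∎

**Theorem 3 (Exact performance bound for $\lambda$ Policy Iteration)**

*Let $h_n=\lambda^n$ with $\lambda$ real and $|\lambda|<1/\gamma$. Put $\underline\lambda=-\frac{1-\gamma}{2\gamma}$ and $\overline\lambda=\frac1{\gamma(2-\gamma)}$. Then*

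$$C=\begin{cases}\dfrac{2\gamma}{1-\gamma}\cdot\dfrac{1+\lambda\gamma}{1-\gamma+2\lambda\gamma}&\text{if }\underline\lambda<\lambda<0,\\[2ex] \dfrac{2\gamma}{(1-\gamma)^2}&\text{if }0\le\lambda\le1,\\[2ex] \dfrac{2\gamma}{1-\gamma}\cdot\dfrac{1-\lambda\gamma}{1-\lambda\gamma(2-\gamma)}&\text{if }1<\lambda<\overline\lambda,\\[2ex] \infty&\text{otherwise.}\end{cases}$$

*If $\lambda\le\underline\lambda$ or $\lambda>\overline\lambda$, the error-free algorithm has, on some finite MDP, a periodic run that contains a non-optimal policy.*

For $\lambda>1$, the evaluation of a fixed policy is a contraction with modulus $\frac{(\lambda-1)\gamma}{1-\lambda\gamma}$ as long as $\lambda<\frac{1+\gamma}{2\gamma}$. At $\gamma=0.99$, evaluation thus tolerates $\lambda$ up to about $1.005$, whereas $\overline\lambda\approx1.0001$.

Theorems 1 and 2 involve negative weights of order $(1-\gamma)^2$ and $1-\gamma$ respectively. The two endpoints in Theorem 3 show that both orders occur as true thresholds. We do not determine the exact threshold for general weights.

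## Proof

**Notations and outline.** The case $0\le\lambda\le1$ is part of Theorem 2. In the other cases $\lambda_n=(1-\lambda)\lambda^{n-1}$ and $\mu=\frac1{1-\lambda\gamma}$. Summing the series in Theorem 1 gives:

- for $\lambda<0$, $\rho_2=\frac{(1-\lambda)\gamma}{1+\lambda\gamma}$, which is less than 1 exactly when $\lambda>\underline\lambda$;
- for $\lambda>1$, $\rho_1=\gamma+\kappa$ with $\kappa=\frac{(\lambda-1)\gamma}{1-\lambda\gamma}$, and $\rho_1<1$ exactly when $\lambda<\overline\lambda$.

The upper bounds follow. We now build matching runs of Equation 9.

Any run for a discount factor $\gamma'<\gamma$ can be reproduced at $\gamma$. It suffices to divert each transition, with probability $1-\gamma'/\gamma$, to an absorbing state whose reward, initial value and errors are zero. We are therefore free to lower the discount factor.

**A lower bound for $\lambda<0$:** Suppose first that $\rho_2\le1$. Let states 1 and 2 lead to each other with reward 0. Equation 9 multiplies the values $(1,-1)$ by $1-\frac{1+\gamma}{1+\lambda\gamma}=-\rho_2$. With errors of size $e=1-\rho_2$, we can keep them equal to $(-1)^k(1,-1)$.

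Add a state 3 that can move to state 2 with reward 0 or loop with reward $-2\gamma$. Suppose that $V_k(3)=1$ at an even time. The two actions tie. We select the loop and add no error in state 3, so that $V_{k+1}(3)=1-\mu(1+\gamma)<1$. At time $k+1$ the move is greedy. With the same error as state 1, state 3 then receives the same update, and $V_{k+2}(3)=1$.

The loop loses $\frac{2\gamma}{1-\gamma}$. Hence $C\ge\frac{2\gamma}{(1-\gamma)(1-\rho_2)}$ if $\rho_2<1$, and the run is error-free if $\rho_2=1$. If $\rho_2>1$, we lower the discount factor until $\rho_2=1$.

**A periodic run for $\lambda>1$:** We will use the identities

$$\mu(1-\gamma)=1+\kappa,\qquad 1-\kappa(\mu-1)=\mu(1-\rho_1).\tag{15}$$

Given $N\ge2$, $e\ge0$ and $v_0$, define

$$\delta=(1-\gamma)v_0+2e,\qquad d=\frac{(\mu-1)\delta+e}{1-\gamma},\qquad v_a=-d+\gamma^a(v_0+d)\quad(0\le a\le N).$$

Assume for now that

$$\mu\delta>e\qquad\text{and}\qquad v_0=-\kappa v_N-e.\tag{16}$$

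Since $(1-\gamma)(v_0+d)=\mu\delta-e$, the sequence $(v_a)$ is strictly decreasing.

The MDP has $N+1$ pairs of states $(x_i,z_i)$, indexed modulo $N+1$. Both states of pair $i$ have the same actions:

- *rest* leads to $x_i$, with reward 0;
- action $a\in\{0,\dots,N-1\}$ leads to $z_{i+a}$, with reward $\gamma(v_a-v_0-2e)\le0$.

Thus $V^*=0$. At time $k$, the *age* of pair $i$ is $t=(k-i)\bmod(N+1)$. We claim that the following values form a run:

$$V_k(x_i)=v_t,\qquad V_k(z_i)=v_t+2e\,\mathbf 1_{\{t=0\}}.$$

For the greedy step, compare action $a$ with *rest* in a pair of age $t$.

- If $a=t$, they tie.
- If $a<t$, the advantage of $a$ is at most $\gamma[(v_{t-a}-v_t)-(v_0-v_a)]=\gamma(\gamma^{t-a}-1)(v_0-v_a)\le0$.
- If $a>t$, action $a$ has nonpositive reward and leads to an older pair, which has a lower value.

So it is greedy to play action $t$ at each age $t<N$, and to rest at age $N$.

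For the evaluation step, all pairs of age $t<N$ move to $z_k$, which loops with Bellman error $\delta$. With the error $-e$, their new value is $\gamma v_t-(\mu-1)\delta-e=v_{t+1}$. The pair of age $N$ moves to its own state $x_i$, which loops with Bellman error $(1-\gamma)v_N$. Before the error, its new value is

$$\gamma v_N-(\mu-1)(1-\gamma)v_N=-\kappa v_N.$$

The errors $-e$ in $x_i$ and $+e$ in $z_i$ turn this into $v_0$ and $v_0+2e$, by Equation 16. The claim follows.

The true value of the policy in $z_k$ is $V_k(z_k)-\frac{\delta}{1-\gamma}$. Its loss in the pair of age $N-1$ is therefore

$$L_N=\gamma\Big(\frac{\delta}{1-\gamma}-v_{N-1}\Big).\tag{17}$$

**A lower bound for $1<\lambda<\overline\lambda$:** Take $e=1$. The equality in Equation 16 is affine in $v_0$. As $N\to\infty$, its coefficients tend to those of $v_0=\kappa d-1$. By Equation 15, this limiting equation is equivalent to

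$$\mu\delta=\frac{1+\rho_1}{1-\rho_1}.$$

It has a unique solution, for which $\mu\delta>1$. So Equation 16 has a solution for all large $N$, and these solutions converge to the limiting one. Equation 17 gives

$$C\ge\lim_{N\to\infty}L_N=\gamma\Big(\frac\delta{1-\gamma}+d\Big)=\frac{\gamma(\mu\delta+1)}{1-\gamma}=\frac{2\gamma}{(1-\gamma)(1-\rho_1)}.$$

**Conclusion of the proof.** If $\lambda=\overline\lambda$, the last bound applies at every $\gamma'<\gamma$ and tends to infinity as $\gamma'\uparrow\gamma$. Hence $C=\infty$.

If $\lambda>\overline\lambda$, take $e=0$ and $v_0=1$. Equation 16 reduces to

$$\kappa(\mu-1-\gamma^N\mu)=1.$$

By Equation 15, $\kappa(\mu-1)>1$, so we can fix $N\ge2$ for which the left side exceeds 1. For fixed $\lambda$ and $N$, the left side is continuous in the discount factor and tends to 0 with it. Equality therefore holds at some lower discount factor, and we obtain an error-free periodic run. Its policies are not optimal, because all rewards are nonpositive, $V^*=0$, and the pair of age 1 collects a negative reward. ∎

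## References

Bertsekas, D. P. and S. Ioffe (1996). Temporal differences-based policy iteration and applications in neuro-dynamic programming. Technical Report LIDS-P-2349, MIT.

Bertsekas, D. P. and J. N. Tsitsiklis (1996). *Neuro-Dynamic Programming.* Athena Scientific.

Daley, B., M. C. Machado, and M. White (2024). Demystifying the recency heuristic in temporal-difference learning. In *Reinforcement Learning Conference.* arXiv:2406.12284.

Gargiani, M., R. Sieber, E. Balta, D. Liao-McPherson, and J. Lygeros (2024). Inexact policy iteration methods for large-scale Markov decision processes. arXiv:2404.06136.

Lesner, B. and B. Scherrer (2013). Tight performance bounds for approximate modified policy iteration with non-stationary policies. arXiv:1304.5610.

MacQueen, J. (1966). A modified dynamic programming method for Markovian decision problems. *Journal of Mathematical Analysis and Applications 14*, 38–43.

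Scherrer, B. and B. Lesner (2012). On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. In *Advances in Neural Information Processing Systems 25.*

Scherrer, B. and C. Thiery (2010). Performance bound for Approximate Optimistic Policy Iteration. Technical report, INRIA.

Thiery, C. and B. Scherrer (2010). Least-squares λ policy iteration: Bias-variance trade-off in control problems. In *Proceedings of the 27th International Conference on Machine Learning.*
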